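\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Cognitive Radio Networks with Probabilistic Relaying and Imperfect Sensing: The Exact Stable Throughput Region and Heavy-Traffic Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a slotted cognitive radio network with Bernoulli arrivals, in which a secondary user (SU) admits undelivered packets of a primary user (PU) to a relay queue and chooses at random between this queue and its own. Ashour, El-Sherif, ElBatt and Mohamed found the stable throughput region and the average delays under perfect sensing. We allow independent missed detections and false alarms. A collision destroys the SU's packet, while the PU's packet may survive it. All three queues then interact. We obtain the exact stable throughput region of the randomized policy in closed form, boundary included. The usual dummy-packet bound is never exact when detections are missed, and for an explicit range of parameters it is not even an inner bound. We also determine the union of the regions over all stationary policies that depend on the SU's backlogs and whose access probability is nondecreasing in them. For the randomized policy, we extend the known delay formulas to identities valid under sensing errors, and derive explicit heavy-traffic limits at the boundary points where one SU queue saturates. For work-conserving strict-priority policies, we give both delays in closed form at finite load.
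\end{abstract}

\section{Introduction}
Cognitive radio lets a secondary user (SU) transmit in the slots that a licensed primary user (PU) leaves idle. The SU can also relay primary packets that it has overheard. This drains the primary queue sooner and creates more idle slots. The throughput and delay gains of such protocol-level cooperation were studied in \cite{Sadek,Rong}.

Ashour et al.\ \cite{Ashour1,Ashour2} introduced a tunable form of cooperation. The SU admits an overheard packet with probability (w.p.) $p_a$. In an idle slot it selects its own queue w.p.\ $p_q$, and the relay queue otherwise. The results of \cite{Ashour2} are the stable throughput region for fixed $(p_q,p_a)$ (Theorem~1 there), the union of these regions (Theorem~4), and the average delays (Theorem~5). Optimization of this policy under delay constraints was taken up in \cite{Elmahdy}. The analysis of \cite{Ashour2} rests on perfect sensing, which makes the primary queue autonomous.

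A single missed detection can cause a collision, so under imperfect sensing the service rate of the PU depends on both queues of the SU. Simeone et al.\ \cite{Simeone} obtained a stable throughput for a relaying SU with sensing errors. Sensing errors are also treated in \cite{Fanous,ElShafie1,Alaa,Kulkarni}. The standard tool for interacting queues is the dominant system \cite{Rao}, in which empty queues send dummy packets. It is used in \cite{Alaa} to obtain an inner bound under imperfect sensing, and in \cite{ElShafie2,ElShafie3} to bound the regions of related relaying systems. Exact conditions for three or more interacting queues generally involve stationary probabilities of subsystems, which are seldom explicit \cite{Szpankowski}. Already for two interacting relay queues, the delay leads to a boundary value problem \cite{Dimitriou}. To our knowledge, the exact region of the three-queue system of \cite{Ashour2} has not been found when detections can be missed.

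In this paper, we remove the assumption of perfect sensing. The key observation is that the SU's queues cannot decrease while the PU is busy. The collisions saved by an empty queue during a primary busy period can therefore be counted exactly. Our contributions are the following.
\begin{enumerate}
\item We give necessary and sufficient stability conditions for the randomized policy, in closed form (Theorem~\ref{T1}). Theorem~1 of \cite{Ashour2} is the case without sensing errors.
\item We show that the dummy-packet region differs from the true region whenever detections are missed, and we decide exactly when it is an inner bound (Corollary~\ref{C1}).
\item We find the union of the regions over all stationary backlog-driven policies with a nondecreasing access probability (Theorem~\ref{T2}). This extends Theorem~4 of \cite{Ashour2}.
\item We prove delay identities that reduce to Theorem~5 of \cite{Ashour2} under perfect sensing. From them we obtain explicit heavy-traffic limits when one SU queue saturates (Theorem~\ref{T3}). For work-conserving strict-priority policies we obtain closed forms at finite load (Theorem~\ref{T4}).
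\end{enumerate}
We do not obtain a finite-load closed form for the delay of the randomized policy when detections are missed.

Several tools are borrowed. The shape of the stability conditions, and the use of piecewise linear and product test functions, come from the theory of random walks in the quadrant \cite{FMM}. The geometric occupation measure in Lemma~\ref{L1} is the scalar case of \cite{Neuts}. Quadratic test functions are used for heavy-traffic limits as in \cite{Eryilmaz}. The new step is the explicit reduction of the three-queue system to two coordinates (Lemma~\ref{L2}).

Section~\ref{S2} describes the model. Section~\ref{S3} treats stability and Section~\ref{S4} treats delay. Section~\ref{S5} evaluates the formulas in examples, and Section~\ref{S6} concludes.

\section{System Model}\label{S2}
A PU and an SU with infinite buffers send packets to a common destination in slotted time. Their arrivals are independent Bernoulli processes with rates $\lambda=\lambda_p\in(0,1)$ and $\lambda_s\in(0,1)$. Without interference, the PU--destination, PU--SU and SU--destination links succeed w.p.\ $f_{pd},f_{ps},f_{sd}\in(0,1)$. Acknowledgements are instantaneous and error-free.

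The SU senses a busy slot as idle w.p.\ $p_{md}\in[0,1)$, and an idle slot as busy w.p.\ $p_{fa}\in[0,1)$. If both users transmit, the SU's packet is lost, the SU overhears nothing, and the PU's packet is delivered w.p.\ $f'_{pd}\in[0,f_{pd}]$. The collision channel is the case $f'_{pd}=0$. The SU listens whenever it does not transmit. Arrivals, link outcomes and sensing errors are independent of each other and across slots.

\subsection{Queueing Model}
Let $P$, $R$ and $S$ be the lengths of the primary queue $Q_p$, the relay queue $Q_{sp}$ and the SU's own queue $Q_s$ at the start of a slot. Packets join at the end of a slot. Write $P=U+X_p$, where $X_p$ indicates a primary arrival at the end of the preceding slot. We take $Z=(U,R,S)$ as the state, so that $X_p$ is independent of $Z$. The next state is
\begin{equation}\label{dyn}
U'=P-Y_p,\qquad R'=R+X_r-Y_r,\qquad S'=S+X_s-Y_s .
\end{equation}
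Here $Y_p,Y_r,Y_s$ indicate departures, $X_r\le Y_p$ indicates an admission to $Q_{sp}$, and $X_s$ indicates a secondary arrival. The system is \emph{stable} if the empty state is positive recurrent.

Let $J=\one[P=0]$ indicate an idle slot. A \emph{cycle} runs from a time at which $U=0$ to the next such time. It consists either of one idle slot or of busy slots only. In the second case $R$ and $S$ do not decrease during the cycle.

\subsection{Cooperation Strategy}
The \emph{randomized policy} has parameters $p_a\in[0,1]$ and $\alpha_r,\alpha_s>0$ with $\alpha_r+\alpha_s\le1$.
\begin{enumerate}
\item The PU transmits whenever $P>0$.
\item An undelivered primary packet that the SU decodes moves to $Q_{sp}$ w.p.\ $p_a$.
\item If the SU senses the slot as idle, it selects $Q_{sp}$ w.p.\ $\alpha_r$ and $Q_s$ w.p.\ $\alpha_s$. It transmits only if it has selected a nonempty queue.
\item A packet that is neither delivered nor moved stays in its queue.
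\end{enumerate}
The policy of \cite{Ashour2} has $\alpha_s=p_q$ and $\alpha_r=1-p_q$. For $k\in\{r,s\}$ put
\begin{gather*}
a=f_{pd},\quad a'=f'_{pd},\quad b=p_af_{ps}(1-f_{pd}),\quad c=(1-p_{fa})f_{sd},\quad \delta=a+b-a',\\
c_k=c\alpha_k,\quad m_k=p_{md}\alpha_k,\quad m=m_r+m_s,\quad
\mu=a+b-\delta m,\quad \epsilon=\frac{b(1-m)}{\mu},\quad \zeta=\frac{ba'}{\mu}.
\end{gather*}
Thus $\mu$ is the service rate of the PU when $R,S>0$. The collision probability that empty queues save in a slot is
\[
g=(1-J)\big(m_r\one[R=0]+m_s\one[S=0]\big).
\]
Given $(Z,X_p)$, the conditional means are
\begin{equation}\label{means}
\bar Y_p=\mu(1-J)+\delta g,\quad \bar X_r=\epsilon\bar Y_p+\zeta g,\quad
\bar Y_r=c_rJ\one[R>0],\quad \bar Y_s=c_sJ\one[S>0].
\end{equation}
The second formula uses $b-\epsilon\delta=\zeta$. For $p_a>0$ the chain $Z$ is irreducible on $\mathbb Z_+^3$. For $p_a=0$ the relay queue stays empty, and the policy is one of the work-conserving policies considered in Theorem~\ref{T2}.

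\section{Stable Throughput Region}\label{S3}
In this section we find the region for fixed parameters, compare it with the dummy-packet bound, and then take the union over policies. The \emph{drift} of a function of the state is its conditional expected one-slot increment. Define
\[
\nu=1-\frac{\lambda}{\mu},\qquad \rho=\frac{\epsilon\lambda}{c_r},\qquad \sigma=\frac{\lambda_s}{c_s},\qquad x=\nu-\rho,\qquad y=\nu-\sigma .
\]
For $e,d>0$ let $\kappa(e,d)$ be the unique positive root of the quadratic equation
\begin{equation}\label{kappa}
(1-\lambda)e\,\kappa(1+\kappa)+(d-\lambda)\kappa=\lambda .
\end{equation}
For $p_a>0$ put $\kappa_k=\kappa(e_k,d_k)$, where
\[
e_r=b(1-m_s),\quad d_r=a-(a-a')m_s,\qquad e_s=\lambda_s,\quad d_s=(1-\lambda_s)(a+b-\delta m_r),
\]
and set
\[
\theta_k=\frac{\delta m_k\kappa_k}{\mu},\qquad \gamma=1-\frac{ba'}{\delta c_r},\qquad
\beta_r=\frac{\theta_r}{1-\gamma\theta_r},\qquad \beta_s=\frac{\gamma\theta_s}{1-\theta_s}.
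\]
Lemma~\ref{L2} shows that $\theta_r,\theta_s<1$ when $\lambda<\mu$. Since $\gamma\le1$, both denominators are then positive.

\begin{theorem}\label{T1}
Let $p_a>0$. The randomized policy is stable if and only if
\begin{equation}\label{region}
\lambda<\mu,\qquad y+\beta_r\,x^+>0,\qquad x+\beta_s\,y^+>0,
\end{equation}
where $x^+=\max(x,0)$. In that case all stationary moments of the queue lengths are finite.
\end{theorem}

If $p_{md}=0$, then $\beta_r=\beta_s=0$ and \eqref{region} becomes $x,y>0$. With $p_{fa}=0$ as well, this is the region of \cite[Theorem~1]{Ashour2}. The proof of Theorem~\ref{T1} needs two lemmas. We call $\{R=0<S\}$ \emph{pattern $r$} and $\{S=0<R\}$ \emph{pattern $s$}.

\begin{lemma}\label{L1}
Let a cycle start in pattern $k\in\{r,s\}$, and consider its busy slots that begin in this pattern. Their expected number is $(1-\lambda)\kappa_k$. The expected sum of $P$ over them is $(1-\lambda)^2\kappa_k(1+\kappa_k)$.
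\end{lemma}
\begin{proof}
We drop the index $k$. A busy slot ends the pattern w.p.\ $e$, keeps it with a primary departure w.p.\ $d$, and keeps it without one w.p.\ $d'=1-e-d$. Once ended, the pattern does not return in the cycle.

Let $v_n$ be the expected number of slots of the cycle that begin in the pattern with $U=n$. Then $v_0=1$, the sequence is summable because $e>0$, and
\[
v_n=\lambda d'v_{n-1}+\big(\lambda d+(1-\lambda)d'\big)v_n+(1-\lambda)d\,v_{n+1},\qquad n\ge1 .
\]
The characteristic polynomial $(\lambda+(1-\lambda)\omega)(d'+d\omega)-\omega$ is nonnegative at $0$ and equals $-e$ at $1$. It therefore has one root $\omega\in[0,1)$ and one root above $1$. Hence $v_n=\omega^n$.

Define $\kappa>0$ by $1+\kappa=1/((1-\lambda)(1-\omega))$. The equation for $\omega$ becomes
\begin{equation}\label{kappa2}
(1+\kappa)\big((1-\lambda)\kappa-\lambda\big)=\kappa\big[(1-\lambda)(1+\kappa)d'+((1-\lambda)\kappa-\lambda)d\big],
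\end{equation}
which is \eqref{kappa}. The expected number of idle slots in the cycle is $1-\lambda$. So the expected number of busy slots in the pattern is $1/(1-\omega)-(1-\lambda)=(1-\lambda)\kappa$. The expected sum of $P$ is $\sum_n(n+\lambda)\omega^n=(1-\lambda)^2\kappa(1+\kappa)$.
\end{proof}

Let $\mathcal F_r=\{U=R=0\}$ and $\mathcal F_s=\{U=S=0\}$.

\begin{lemma}\label{L2}
Let $p_a>0$ and $\lambda<\mu$. Then $\theta_r,\theta_s<1$. Moreover, there are functions $A,B\ge0$ of the state with the following properties.
\begin{enumerate}
\item They differ from $(R+\epsilon U)/c_r+U/\mu$ and $S/c_s+U/\mu$, respectively, by bounded corrections. The corrections depend only on $U$ and on which of $R,S$ vanish. They are zero if $U=0$ or $RS>0$.
\item The drift of $(A,B)$ is
\begin{equation}\label{drift}
\begin{cases}
(-x,-y)&\text{off }\mathcal F_r\cup\mathcal F_s,\\
(-x,-y)+(1-\lambda)(1-\gamma\theta_r,\,-\theta_r)&\text{on }\mathcal F_r\setminus\mathcal F_s,\\
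(-x,-y)+(1-\lambda)(-\gamma\theta_s,\,1-\theta_s)&\text{on }\mathcal F_s\setminus\mathcal F_r .
\end{cases}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T\ge0$ be the first time at which $U=0$. Let $\chi(z)$ be the expected sum of $g$ over the slots before $T$, starting from $z$. In a busy slot an empty $Q_{sp}$ receives a packet w.p.\ at least $b(1-m)$, and an empty $Q_s$ does so w.p.\ $\lambda_s$. Hence
\[
0\le\chi\le \frac{m_r}{b(1-m)}+\frac{m_s}{\lambda_s}.
\]
Also $\chi$ depends only on $U$ and on which of $R,S$ vanish, and it is zero if $U=0$ or $RS>0$.

For a state $z$ with $U=0$, let $(1-\lambda)G(z)$ be the expected sum of $g$ over the cycle from $z$. By Lemma~\ref{L1}, $G=m_k\kappa_k$ in pattern $k$, and $G=0$ if $RS>0$. Put $G=0$ when $U>0$. Since $\E[J\mid Z]=(1-\lambda)\one[U=0]$, conditioning on the first slot shows that $\chi$ has drift $\E[JG-g\mid Z]$.

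Put $V=(U-\delta\chi)/\mu$. By \eqref{means}, its drift is
\begin{equation}\label{Vdrift}
\E\big[-\nu+J-J\delta G/\mu\mid Z\big].
\end{equation}
While $U>0$, the drift of $U$ is $\lambda-\mu-\delta\E[g\mid Z]\le\lambda-\mu<0$. So $\E T<\infty$, and optional stopping gives $U=(\mu-\lambda)\E T+\delta\chi$. Thus $V=\nu\E T\ge0$. At a state with $U=0$ we have $V=0$, so \eqref{Vdrift} is nonnegative there. In pattern $k$ this says $(1-\lambda)(1-\theta_k)\ge\nu>0$.

Now define
\[
A=\frac{R+\epsilon U+\zeta\chi}{c_r}+V,\qquad B=\frac{S}{c_s}+V .
\]
Property 1 is clear. By \eqref{means}, the drifts of the first terms of $A$ and $B$ are the conditional means of
\[
\rho-J\one[R>0]+\zeta JG/c_r\qquad\text{and}\qquad \sigma-J\one[S>0].
\]
Adding \eqref{Vdrift} and using $\zeta/c_r=(1-\gamma)\delta/\mu$ gives \eqref{drift}.
\end{proof}

The functions $A$ and $B$ have bounded increments. We have $A=0$ on $\mathcal F_r$ and $B=0$ on $\mathcal F_s$. Put
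\[
H_s=B+\beta_rA,\quad \eta_s=y+\beta_rx,\qquad H_r=A+\beta_sB,\quad \eta_r=x+\beta_sy .
\]
By \eqref{drift}, $H_k$ has the constant drift $-\eta_k$ off $\mathcal F_k$.

We also need a lower bound on variances. There is $v>0$ such that
\begin{equation}\label{var}
\operatorname{Var}(H_s'\mid Z)\ge v\ \text{ if }S>0,\qquad \operatorname{Var}(H_r'\mid Z)\ge v\ \text{ if }R>0,
\end{equation}
where a prime denotes the value in the next slot. Indeed, if $S>0$, a secondary arrival changes $H_s'$ by exactly $1/c_s$. If $R>0$, the slot is busy w.p.\ at least $\lambda$. Direct delivery and admission then have probabilities at least $a(1-m)$ and $b(1-m)$, and they give values of $H_r'$ that differ by exactly $1/c_r$.

\begin{proof}[Proof of Theorem~\ref{T1}]
\emph{Sufficiency.} Under \eqref{region}, at least one of $x,y$ is positive. Put $W_s=B+\beta_r'A$ and $W_r=A+\beta_s'B$, where
\[
\beta_r'=\begin{cases}0,&y>0,\\ \beta_r,&y\le0,\end{cases}\qquad
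\beta_s'=\begin{cases}\min(\beta_s,0),&x>0,\\ \beta_s,&x\le0.\end{cases}
\]
We check that the drift of $W_k$ off $\mathcal F_k$ is at most a negative constant.
\begin{itemize}
\item If $y>0$, the drift of $W_s=B$ is at most $-y$. If $y\le0$, then $x>0$ and the drift of $W_s$ is $-\eta_s<0$.
\item If $x>0$ and $\beta_s\ge0$, the drift of $W_r=A$ is at most $-x$. If $x>0$ and $\beta_s<0$, the drift of $W_r$ is $-\eta_r\le-(x+\beta_sy^+)<0$. If $x\le0$, then $y>0$ and it is again $-\eta_r<0$.
\end{itemize}
If $\beta_r'>0$, then $x>0$ and so $\beta_s'\le0$. We can therefore choose $t>0$ with $t>\beta_s'$ and $t\beta_r'<1$. Let
\[
W=W_r-tW_s=(1-t\beta_r')A-(t-\beta_s')B .
\]
Then $W\le0$ on $\mathcal F_r$, and $W\to\infty$ along $\mathcal F_s$.

For $K>0$ let $\psi(0)=0$ and $\psi'(w)=\min(1,w^+/K)$. Put $\Phi=tW_s+\psi(W)\ge0$. If $C$ bounds the increments of $W$, then Taylor's formula bounds the drift of $\Phi$ by
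\[
\big(1-\psi'(W)\big)\,t\,\mathrm{drift}(W_s)+\psi'(W)\,\mathrm{drift}(W_r)+\frac{C^2}{2K}.
\]
We have $\psi'(W)=0$ on $\mathcal F_r$, and $\psi'(W)=1$ on all but finitely many states of $\mathcal F_s$. For large $K$ the drift of $\Phi$ is thus at most a negative constant outside a finite set. Foster's criterion gives positive recurrence.

Since $\Phi$ has bounded increments, $e^{o\Phi}$ has geometrically negative drift outside that set for a small constant $o>0$. So $\Phi$ has a finite stationary exponential moment (cf.\ \cite{Hajek}). Finally, $\Phi\ge\max(tW_s,W_r)-K/2$, which grows at least linearly in $U+R+S$. All moments are therefore finite.

\emph{Necessity.} Suppose the chain is positive recurrent. Then every nonempty set is hit in finite mean time from every state. If \eqref{region} fails, one of four cases occurs.

\emph{Case 1: $\lambda\ge\mu$.} Start from $(1,1,1)$. Until $U$ hits $0$, both $R$ and $S$ stay positive, so $U$ is a random walk with mean step $\lambda-\mu\ge0$. By Wald's identity its hitting time of $0$ has infinite mean, a contradiction. From now on $\lambda<\mu$.

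\emph{Case 2: $x\le0$ and $y\le0$.} Start from $(0,n,n)$. Until the chain hits $\mathcal F_r\cup\mathcal F_s$ we have $R,S>0$. Up to and including that time the corrections in $A$ and $B$ vanish. With $O_k=Y_k/c_k+Y_p/\mu$, the increments are
\[
A'-A=\Big(\frac{\epsilon}{c_r}+\frac1\mu\Big)X_p+\frac{X_r-\epsilon Y_p}{c_r}-O_r,\qquad
B'-B=\frac{X_p}{\mu}+\frac{X_s}{c_s}-O_s .
\]
Given $(Z,X_p)$, both $O_k$ have mean $1$, their product has mean $(1-J)/\mu$, and $X_r-\epsilon Y_p$ has mean zero and is uncorrelated with $O_s$. So the covariance of the two increments given $Z$ is
\[
\frac{(\rho+1-\nu)(1-\lambda)}{\mu}+\frac{\Prob[J=0\mid Z]}{\mu}-1\ \ge\ \frac{1-\lambda}{\mu}+\frac{\lambda}{\mu}-1\ \ge0,
\]
where we used $\rho\ge\nu$.

Let $\tilde A_t=A_t+xt\le A_t$ and $\tilde B_t=B_t+yt\le B_t$. Let $T$ be the first time at which one of them is nonpositive. It is at most the hitting time of $\mathcal F_r\cup\mathcal F_s$, so $\E T<\infty$. The stopped processes are martingales bounded in $L^2$, and their product is a submartingale. Hence $\E[\tilde A_T\tilde B_T]\ge n^2/(c_rc_s)$. If $C$ bounds their increments, then at time $T$ one factor lies in $[-C,0]$ and the other is at least $-C$. The product is at most $C^2$, a contradiction for large $n$.

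\emph{Case 3: $x>0$ and $\eta_s\le0$.} Start from $(0,0,n)$, and let $T$ be the hitting time of $\mathcal F_s$. Before $T$ we have $S>0$. The stopped process $H_s$ is a submartingale with bounded increments, and $\E T<\infty$. It therefore converges in $L^1$, and
\[
n/c_s\le \E H_s(T)=\beta_r\E A_T .
\]
This is impossible if $\beta_r=0$.

Let $\beta_r>0$. Since $H_s\ge0$, \eqref{var} and the conditional Jensen inequality give
\[
\E H_s(T)^2\ge n^2/c_s^2+v\,\E T .
\]
Before $T$, either $A=0$ or $A$ has drift $-x<0$. So the drift of $A^3$ is at most a constant $C$, and Fatou's lemma gives $\E A_T^3\le C\,\E T$. Consequently
\[
n^2/c_s^2\le\beta_r^2(C\,\E T)^{2/3}-v\,\E T .
\]
The right side is bounded independently of $n$, a contradiction.

\emph{Case 4: $y>0$ and $\eta_r\le0$.} Start from $(0,n,0)$, and let $T$ be the hitting time of $\mathcal F_r$. As in Case 3, $n/c_r\le\beta_s\E B_T$. This is impossible if $\beta_s\le0$. If $\beta_s>0$, then $H_r\ge0$, and the rest of Case 3 applies with $(H_r,B,y)$ in place of $(H_s,A,x)$.
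\end{proof}

Next we compare \eqref{region} with the dominant system in which the SU sends a dummy packet whenever it selects an empty queue. That system obeys \eqref{means} with $g=0$. It is a perfect-sensing system with modified link probabilities, and its region is $\{x>0,\ y>0\}$.

\begin{corollary}\label{C1}
Let $p_a>0$ and $p_{md}>0$. If $\gamma\ge0$, as on the collision channel, the dummy-packet region is a proper subset of the true region. If $\gamma<0$, it contains rate pairs at which the true system is unstable.
\end{corollary}
\begin{proof}
If $\gamma\ge0$, then $\beta_r>0$ and $\beta_s\ge0$. So \eqref{region} holds when $x,y>0$. It also holds when $x>0=y$, which occurs for small $\lambda$ and $\lambda_s=c_s\nu$.

If $\gamma<0$, then $\beta_s<0$. Choose $\lambda$ with $x=0$, and choose $\lambda_s$ so small that $y>0$. Then $x+\beta_sy<0$. This inequality persists when $\lambda$ is decreased slightly, and the decrease makes $x>0$.
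\end{proof}

The reason for the second statement is that a dummy packet prevents overhearing. It can thus protect a slowly served relay queue.

We now take the union over policies. A \emph{monotone policy} lets $p_a$ and the probabilities of transmitting from each queue, given that the slot is sensed as idle, be functions of $(R,S)$. Empty queues do not transmit. The only other requirement is that the sum of these two transmission probabilities, called the \emph{access probability}, be nondecreasing in $R$ and $S$. Randomized policies are monotone.

A \emph{work-conserving policy with parameters $(\alpha,p_a)$} is a monotone policy with constant $p_a$ and with access probability $\alpha>0$ whenever $R+S>0$. The rule that selects a nonempty queue is arbitrary. For such a policy we redefine
\begin{equation}\label{wc}
m=\alpha p_{md},\qquad c_r=c_s=c\alpha,\qquad g=m(1-J)\one[R=S=0],
\end{equation}
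and keep the definitions of $\mu,\epsilon,\zeta,\nu,\rho,\sigma,x,y$. The first two formulas in \eqref{means} still hold, and $\bar Y_r+\bar Y_s=c\alpha J\one[R+S>0]$.

\begin{theorem}\label{T2}
Let $a_\alpha=a-(a-a')\alpha p_{md}$ and $b_\alpha=f_{ps}(1-f_{pd})(1-\alpha p_{md})$. A stable monotone policy exists if and only if
\begin{equation}\label{union}
\lambda_s<\Lambda(\lambda):=\max_{j\in\{0,1\}}\ \max_{0\le\alpha\le1}\Big[c\alpha-\lambda\,\frac{c\alpha+jb_\alpha}{a_\alpha+jb_\alpha}\Big].
\end{equation}
Every such rate pair is stabilized by a randomized policy, and also by a work-conserving policy, with $p_a\in\{0,1\}$.
\end{theorem}
\begin{proof}
\emph{Converse.} Consider a stable monotone policy with stationary law $\pi$. Take a recurrent state $z$ with $U=0$ and access probability $\alpha$. Let $T(z)<\infty$ be the mean length of the cycle from $z$. Its mean number of busy slots is $n=T(z)-(1-\lambda)$. Write $\bar an$ and $\bar bn$ for its mean numbers of direct deliveries and of admissions.

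By monotonicity, the access probability is at least $\alpha$ throughout the cycle. Hence $\bar a\le a_\alpha$ and $0\le\bar b\le b_\alpha$. Since $U$ starts and ends at $0$, Wald's identity gives $\lambda T(z)=(\bar a+\bar b)n$. The mean number of SU deliveries minus admissions in the cycle is therefore
\[
\phi(z)=(1-\lambda)c\alpha-\bar bn=T(z)\Big[c\alpha-\lambda\frac{c\alpha+\bar b}{\bar a+\bar b}\Big]\le T(z)\Lambda(\lambda).
\]
The inequality holds because the bracket is nondecreasing in $\bar a$ and monotone in $\bar b$.

Summing over states with $U=0$, we have $\sum\pi(z)T(z)=1$. Flow balance for $R+S$ gives $\sum\pi(z)\phi(z)=\lambda_s$. So $\Lambda(\lambda)\ge\lambda_s>0$. At the empty state $\phi\le0<T\Lambda(\lambda)$, which makes the inequality strict.

\emph{Achievability.} We first show that a work-conserving policy is stable, with all moments finite, whenever
\[
\eta:=\nu-\rho-\sigma>0 .
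\]
Define $\chi$ and $V\ge0$ as in Lemma~\ref{L2}, with $g$ from \eqref{wc}. The function $\chi$ is bounded because $\lambda_s>0$. The same calculation shows that
\[
\frac{R+S+\epsilon U+\zeta\chi}{c\alpha}+V
\]
has drift $-\eta$ at every nonempty state. It has bounded increments and grows linearly, so the claim follows as in Theorem~\ref{T1}.

Now let $(j,\alpha)$ attain the maximum in \eqref{union}, and put $p_a=j$. Then $\alpha>0$, and \eqref{union} reads $\lambda_s+\epsilon\lambda<c\alpha\nu$, that is, $\eta>0$. If $j=0$, the resulting work-conserving policy behaves as the randomized policy with $\alpha_s=\alpha$ and $p_a=0$, in which $\alpha_r$ plays no role. If $j=1$, take $\alpha_s=\lambda_s/(c\nu)$ and $\alpha_r=\alpha-\alpha_s>0$. Then $y=0<x$. Increasing $\alpha_s$ slightly, with $\alpha$ fixed, gives \eqref{region}.
\end{proof}

The region \eqref{union} is the one obtained by optimizing the dummy-packet bound, so the main content of Theorem~\ref{T2} is the converse. Dummy packets misstate the region of a fixed policy, but not the union. The maximum over $\alpha$ is attained at an endpoint or at a root of a quadratic equation. Under perfect sensing with $f_{sd}>f_{pd}$, \eqref{union} is the region of \cite[Theorem~4]{Ashour2}.

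\section{Average Delay Characterization}\label{S4}
Let $N_p,N_r,N_s$ be the stationary means of $P,R,S$. By Little's law, the average delays of the two users are
\[
D_p=\frac{N_p+N_r}{\lambda},\qquad D_s=\frac{N_s}{\lambda_s}.
\]
Put $q=c_s/c_r$. Given two numbers $h$ and $\hat h$, define
\begin{gather*}
u=\frac{\lambda(1-\mu)-\delta\hat h}{\mu-\lambda},\qquad \lambda_r=\epsilon\lambda+\zeta h,\qquad w=\epsilon\lambda u+\zeta(\hat h-h),\\
\Gamma_s=\sigma(1-\lambda_s)+\frac{\lambda_su}{\mu},\qquad
\Gamma_r=\frac{w}{\mu}+\frac{\epsilon w+\lambda_r}{c_r},\qquad
\Gamma_0=\sigma(1-\lambda_s)+\frac{q(\epsilon w+\lambda_r)-\epsilon\lambda_su}{c_r}.
\end{gather*}
Define also
\[
\xi_k=\frac{(1-\lambda)\kappa_k-\lambda}{(1-\lambda)e_k\kappa_k^2+\lambda},\qquad
\tau_r=\lambda_s(1+\kappa_r)\xi_r,\qquad \tau_s=(1-\lambda_s)b(1-m_r)\kappa_s\xi_s .
\]

\begin{theorem}\label{T3}
Fix a randomized policy with $p_a>0$.

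(a) At every stable rate pair, with $h=\E g$ and $\hat h=\E[Pg]$,
\begin{equation}\label{ident}
N_p=\lambda+u,\qquad xN_r=\Gamma_r-\frac{\gamma\delta}{\mu}\E[Rg],\qquad yN_s=\Gamma_s-\frac{\delta}{\mu}\E[Sg].
\end{equation}

In (b) and (c), stable rate pairs converge to a point of $(0,1)^2$ with $\lambda<\mu$. The right-hand sides are evaluated at that point.

(b) Suppose $x>0$ and $\eta_s=0$ at the limit. Put $\ell=x/(1-\gamma\theta_r)$, $h=m_r\kappa_r\ell$ and $\hat h=(1-\lambda)(1+\kappa_r)h$. Then $N_p\to\lambda+u$, $N_r\to\Gamma_r/x$, and
\[
\eta_sN_s\to(1+\beta_r)(\Gamma_s+\beta_rq\Gamma_r)-\beta_r(\Gamma_0+\tau_r\ell)>0 .
\]

(c) Suppose $y>0$ and $\eta_r=0$ at the limit. Put $\ell=y/(1-\theta_s)$, $h=m_s\kappa_s\ell$ and $\hat h=(1-\lambda)(1+\kappa_s)h$. Then $N_p\to\lambda+u$, $N_s\to\Gamma_s/y$, and
\[
\eta_rN_r\to(1+\beta_s)(\Gamma_r+\beta_s\Gamma_s/q)-\beta_s(\Gamma_0/q+\tau_s\ell)>0 .
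\]
\end{theorem}

If $p_{md}=0$, then $g=0$ and \eqref{ident} is a closed form. With $p_{fa}=0$ as well, it is \cite[Theorem~5]{Ashour2}. Parts (b) and (c) give the leading term of the delay that diverges and the limit of the other delay.

\begin{proof}
\emph{Part (a).} All moments are finite, so $U^2,US,UR,S^2,R^2$ and $RS$ have zero mean increment. For the moment write $u=\E U$, $\lambda_r=\E X_r$ and $w=\E[(P-1)X_r]$. We use \eqref{dyn}, the flow equations $\E Y_p=\lambda$, $\E Y_r=\lambda_r$, $\E Y_s=\lambda_s$, and the fact that at most one of $Y_p,Y_r,Y_s$ is nonzero. The six conditions become
\begin{gather}
\E[(P-1)Y_p]=\lambda u,\qquad \E[SY_p]=\lambda N_s+\lambda_su,\qquad \E[RY_p]=\lambda N_r+w,\label{m1}\\
\E[SY_s]=\lambda_s(N_s+1-\lambda_s),\qquad \E[RY_r]=\E[RX_r]+\lambda_r,\label{m2}\\
\E[SY_r]+\E[RY_s]=\E[SX_r]+\lambda_sN_r.\label{m3}
\end{gather}
By \eqref{means}, $\E[PY_p]=\mu(u+\lambda)+\delta\hat h$. Together with \eqref{m1} and the formula for $\bar X_r$, this shows that $u,\lambda_r,w$ have the values defined before the theorem. Next, \eqref{m2} gives
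\begin{equation}\label{m4}
\E[SJ]=\sigma(N_s+1-\lambda_s),\qquad \E[RJ]=\rho N_r+\frac{\epsilon w+\lambda_r+\zeta\E[Rg]}{c_r}.
\end{equation}
Insert these in $\E[SY_p]=\mu(N_s-\E[SJ])+\delta\E[Sg]$ and in its analogue for $R$. Comparing with \eqref{m1} proves \eqref{ident}.

Put $L_r=J\one[R=0]$ and $L_s=J\one[S=0]$. Then $\E[SY_r]=c_r\E[S(J-L_r)]$ and $\E[RY_s]=c_s\E[R(J-L_s)]$. So \eqref{m3} and \eqref{m4} give one more identity:
\begin{equation}\label{cross}
(x-y)(N_s-qN_r)+\Gamma_0=\E[SL_r]+q\E[RL_s]+\frac{\zeta}{c_r}\big(\E[Sg]-q\E[Rg]\big).
\end{equation}

\emph{Cycle formulas.} In the proof of Lemma~\ref{L1}, replace $(d',d)$ by $(td',td)$ with $t\le1$. This weights each slot by $t$ raised to the number of earlier slots in the cycle. Replacing only $d$ by $td$ weights it by $t$ raised to the number of earlier primary departures. Differentiating \eqref{kappa2} at $t=1$ gives
\[
\frac{d\kappa}{dt}=\kappa(1+\kappa)\xi\qquad\text{and}\qquad \frac{d\kappa}{dt}=d\,\kappa^2\xi,
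\]
respectively.

In pattern $r$, secondary arrivals do not affect the evolution of $(U,R)$ during the cycle. In pattern $s$, each primary departure is an admission w.p.\ $b(1-m_r)/(a+b-\delta m_r)$, and this does not affect the evolution of $(U,S)$. Consider the increase of the nonempty SU queue since the start of the cycle. By the above, its expected sum over the slots counted in Lemma~\ref{L1} is $(1-\lambda)\kappa_k\tau_k$.

Let $\ell_k=\E L_k$ and $\ell_0=\E[L_rL_s]$. A stationary mean is the $\pi$-weighted sum of the expected cycle totals, over starting states with $U=0$. A cycle from the empty state has a bounded expected total for each quantity below, because its slots with $g>0$ form an initial segment whose length has a geometric tail. Hence
\begin{align}
\E g&=\textstyle\sum_k m_k\kappa_k\ell_k+O(\ell_0),&
\E[Pg]&=\textstyle\sum_k(1-\lambda)(1+\kappa_k)m_k\kappa_k\ell_k+O(\ell_0),\label{c1}\\
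\E[Sg]&=m_r\kappa_r\big(\E[SL_r]+\tau_r\ell_r\big)+O(\ell_0),&
\E[Rg]&=m_s\kappa_s\big(\E[RL_s]+\tau_s\ell_s\big)+O(\ell_0).\label{c2}
\end{align}
Here and below, constants are uniform near the limit point.

\emph{Part (b).} We first show that $\ell_s\to0$ and $\E[RL_s]\to0$. Let $W_r=A+\min(\beta_s,0)B$. It is nonpositive on $\mathcal F_r$. At the limit $y\le0<x$, so near the limit its drift off $\mathcal F_r$ is at most a fixed negative constant. Its increments are uniformly bounded. Stationarity of $(W_r^+)^3$ therefore gives $\E(W_r^+)^2=O(1)$. Since $W_r=R/c_r$ on $\mathcal F_s$, we get $\E[R^2L_s]=O(1)$.

Suppose that $\ell_s$ stays bounded away from zero along a subsequence. By Chebyshev's inequality, so does the stationary mass of a fixed finite set, and hence that of the empty state. The mean return time to the empty state is then bounded along the subsequence. This mean is a sum of tail probabilities, each continuous in the rates. By Fatou's lemma the chain at the limit point is positive recurrent, which contradicts Theorem~\ref{T1}. So $\ell_s\to0$, and the Cauchy--Schwarz inequality gives $\E[RL_s]\to0$.

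The mean drift of $A$ is zero, so \eqref{drift} gives $x=(1-\gamma\theta_r)\ell_r+O(\ell_s)$. Thus $\ell_r\to\ell$. By \eqref{c1} and \eqref{c2}, $\E g$ and $\E[Pg]$ tend to the stated $h$ and $\hat h$, and $\E[Rg]\to0$. The limits of $N_p$ and $N_r$ follow from \eqref{ident}.

With $M=\E[SL_r]+\tau_r\ell_r$, equations \eqref{ident} and \eqref{cross} read
\[
yN_s=\Gamma_s-\theta_rM+o(1),\qquad
(x-y)(N_s-qN_r)+\Gamma_0+\tau_r\ell_r=\big(1+(1-\gamma)\theta_r\big)M+o(1).
\]
Multiply the first by $1+\beta_r$, multiply the second by $\beta_r$, and add. The term $M$ cancels exactly, leaving
\[
\eta_sN_s=(1+\beta_r)\Gamma_s+\beta_rq(x-y)N_r-\beta_r(\Gamma_0+\tau_r\ell_r)+o(1).
\]
At the limit $x-y=(1+\beta_r)x$, which gives the stated value.

For positivity, stationarity of $H_s^2$ gives
\[
2\eta_s\E H_s=\E(H_s'-H_s)^2+O(\E[RL_s]).
\]
By \eqref{var}, the first term on the right is at least $v\Prob[S>0]\ge v\lambda_s$. Since $\E H_s=N_s/c_s+O(1)$, the limit of $\eta_sN_s$ is positive.

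\emph{Part (c).} The function $B$ vanishes on $\mathcal F_s$ and has drift at most $-y$ elsewhere. The argument of part (b), with $B$ in place of $W_r$, gives $\ell_r\to0$ and $\E[SL_r]\to0$. The zero mean drift of $B$ gives $\ell_s\to\ell$. The limits of $N_p$ and $N_s$ follow as before.

With $M=\E[RL_s]+\tau_s\ell_s$, we now have
\[
xN_r=\Gamma_r-\gamma\theta_sM+o(1),\qquad
(y-x)(N_r-N_s/q)+\Gamma_0/q+\tau_s\ell_s=\big(1-(1-\gamma)\theta_s\big)M+o(1).
\]
Multiplying by $1+\beta_s$ and $\beta_s$, respectively, and adding eliminates $M$. At the limit $y-x=(1+\beta_s)y$, which gives the stated value. Positivity follows from the stationarity of $H_r^2$, since $\Prob[R>0]\ge\E X_r\ge\epsilon\lambda$.
\end{proof}

For work-conserving policies, flow balance determines $h$ at every load. This leads to closed forms.

\begin{theorem}\label{T4}
Consider a work-conserving policy with $\eta=\nu-\rho-\sigma>0$, in the notation of \eqref{wc}. Put
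\[
\kappa_0=\kappa\big(1-(1-\lambda_s)(1-b),\,(1-\lambda_s)a\big),\qquad
h=\frac{m\kappa_0\,\eta}{1-m\kappa_0\big(\delta/\mu-\zeta/(c\alpha)\big)},\qquad \hat h=(1-\lambda)(1+\kappa_0)h .
\]
Then, for every selection rule,
\[
N_p=\lambda+u,\qquad N_r+N_s=\frac{\Gamma_r+\Gamma_s+\epsilon\sigma u}{\eta}.
\]
If $Q_{sp}$ has strict priority over $Q_s$, then $N_r=\Gamma_r/x$. If $Q_s$ has strict priority over $Q_{sp}$, then $N_s=\Gamma_s/y$.
\end{theorem}
\begin{proof}
All moments are finite by the proof of Theorem~\ref{T2}. Let $\ell_0=\Prob[P=R=S=0]$. The proof of Lemma~\ref{L1} applies to the pattern $R=S=0$, with the two arguments of $\kappa_0$ as $e$ and $d$. It gives $\E g=m\kappa_0\ell_0$ and $\E[Pg]=(1-\lambda)(1+\kappa_0)\E g$.

Flow balance for $Q_p$ and for $R+S$ reads
\[
\E J=\nu+\frac{\delta}{\mu}\E g,\qquad c\alpha(\E J-\ell_0)=\lambda_s+\epsilon\lambda+\zeta\E g .
\]
Hence $\ell_0\big[1-m\kappa_0(\delta/\mu-\zeta/(c\alpha))\big]=\eta$. The bracket is positive because $\eta>0$. So $\E g=h$ and $\E[Pg]=\hat h$.

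Identities \eqref{m1}--\eqref{m3} and the formulas for $u,\lambda_r,w$ do not depend on the selection rule, and now $Rg=Sg=0$. Write $N=N_r+N_s$. From \eqref{m1} and \eqref{means},
\[
\E[(R+S)Y_p]=\lambda N+w+\lambda_su=\mu\big(N-\E[(R+S)J]\big).
\]
Adding the three identities in \eqref{m2} and \eqref{m3} gives
\[
c\alpha\,\E[(R+S)J]=\epsilon(\lambda N+w+\lambda_su)+\lambda_sN+\lambda_r+\lambda_s(1-\lambda_s).
\]
Eliminating $\E[(R+S)J]$ yields the formula for $N$.

A queue with strict priority is served w.p.\ $c\alpha$ in every idle slot in which it is nonempty. Its identity in \eqref{m4} therefore holds. As in Theorem~\ref{T3}(a), this gives $xN_r=\Gamma_r$ or $yN_s=\Gamma_s$.
\end{proof}

\section{Numerical Results}\label{S5}
We evaluate the formulas for the links used in \cite{Ashour2}, namely $f_{pd}=0.3$, $f_{ps}=0.4$ and $f_{sd}=0.8$. We take $p_{md}=0.3$ and $p_{fa}=0$. No simulation is involved.

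Table~\ref{tab} concerns the collision channel. Its first three rows use $p_a=1$ and $\alpha_r=\alpha_s=0.5$. The perfect-sensing formula overstates the stable rate, and the dummy-packet bound understates it. At $\lambda_p=0.29$ that bound certifies no secondary rate at all.

\begin{table}[h]
\centering
\caption{Supremum of the stable values of $\lambda_s$}\label{tab}
\begin{tabular}{lccc}
\hline
 & $\lambda_p=0.10$ & $\lambda_p=0.20$ & $\lambda_p=0.29$\\
\hline
Perfect sensing \cite{Ashour2} & 0.331 & 0.262 & 0.200\\
Dummy-packet bound & 0.301 & 0.203 & none\\
Exact value (Theorem~\ref{T1}) & 0.315 & 0.218 & 0.039\\
Best monotone policy (Theorem~\ref{T2}) & 0.555 & 0.309 & 0.089\\
\hline
\end{tabular}
\end{table}

Next take $f'_{pd}=f_{pd}$, $p_a=1$, $\alpha_r=0.2$ and $\alpha_s=0.8$, so that $\gamma=-0.875$. At $\lambda_p=0.22$ we have $x\approx0.013$.
\begin{itemize}
\item For $\lambda_s=0.01$ we get $y\approx0.541$ and $x+\beta_sy\approx-0.031$. The system is unstable, although the dummy-packet system is stable.
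\item For $\lambda_s=0.30$ we get $y\approx0.088$ and $x+\beta_sy\approx0.008$. The system is stable.
\end{itemize}
Thus additional secondary traffic can stabilize the network. For $f'_{pd}=f_{pd}$ and $p_{fa}=0$, the condition $\gamma<0$ is $\alpha_rf_{sd}<f_{pd}$. This is the range in which \cite{Ashour2} found that admitting more packets harms the PU.

\section{Conclusion}\label{S6}
We determined the exact stable throughput region of probabilistic relaying under independent sensing errors, assuming that collisions destroy the SU's packet. The interaction of the three queues enters only through the two quadratic roots $\kappa_r$ and $\kappa_s$. When detections are missed, the dummy-packet method gives the wrong region for every fixed randomized policy with $p_a>0$, although it gives the correct union over monotone policies. We also found the heavy-traffic delays of the randomized policy when one SU queue saturates, and the finite-load delays of the work-conserving priority policies.

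Three questions are not settled here. The first is the finite-load delay of the randomized policy when $p_{md}>0$. The second is the region of policies that use the sensing and acknowledgement history, which need not be monotone. The third is the case in which the SU's packet can also survive a collision.

\begin{thebibliography}{99}
\bibitem{Sadek} A. K. Sadek, K. J. R. Liu, and A. Ephremides, ``Cognitive multiple access via cooperation: Protocol design and performance analysis,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 10, 2007.
\bibitem{Rong} B. Rong and A. Ephremides, ``Cooperative access in wireless networks: Stable throughput and delay,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 9, 2012.
\bibitem{Ashour1} M. Ashour, A. A. El-Sherif, T. ElBatt, and A. Mohamed, ``Cooperative access in cognitive radio networks: Stable throughput and delay tradeoffs,'' in \emph{Proc. WiOpt}, 2014, arXiv:1309.1200.
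\bibitem{Ashour2} M. Ashour, A. A. El-Sherif, T. ElBatt, and A. Mohamed, ``Cognitive radio networks with probabilistic relaying: Stable throughput and delay tradeoffs,'' arXiv:1404.6112, 2014. Theorem numbers refer to this version.
\bibitem{Elmahdy} A. M. Elmahdy, A. El-Keyi, T. ElBatt, and K. G. Seddik, ``On optimizing cooperative cognitive user performance under primary QoS constraints,'' in \emph{Proc. IEEE WCNC}, 2016, arXiv:1603.09530.
\bibitem{Simeone} O. Simeone, Y. Bar-Ness, and U. Spagnolini, ``Stable throughput of cognitive radios with and without relaying capability,'' \emph{IEEE Trans. Commun.}, vol. 55, no. 12, 2007.
\bibitem{Fanous} A. Fanous and A. Ephremides, ``Stable throughput in a cognitive wireless network,'' arXiv:1205.1731, 2012.
\bibitem{ElShafie1} A. El Shafie, T. Khattab, A. Sultan, and H. V. Poor, ``On the design of relay-assisted primary-secondary networks,'' arXiv:1401.3168, 2014.
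\bibitem{Alaa} A. M. Alaa, ``Stable throughput region of cognitive-relay networks with imperfect sensing and finite relaying buffer,'' arXiv:1408.1025, 2014.
\bibitem{Kulkarni} K. Kulkarni and A. Banerjee, ``On stable throughput of cognitive radio networks with cooperating secondary users,'' arXiv:1607.08394, 2016.
\bibitem{Rao} R. R. Rao and A. Ephremides, ``On the stability of interacting queues in a multiple-access system,'' \emph{IEEE Trans. Inf. Theory}, vol. 34, no. 5, 1988.
\bibitem{ElShafie2} A. El Shafie, T. Khattab, A. El-Keyi, and M. Nafie, ``Maximum secondary stable throughput of a cooperative secondary transmitter-receiver pair: Protocol design and stability analysis,'' arXiv:1206.6302, 2012.
\bibitem{ElShafie3} A. El Shafie and A. Sultan, ``Cooperative cognitive relaying with ordered cognitive multiple access,'' arXiv:1208.5616, 2012.
\bibitem{Szpankowski} W. Szpankowski, ``Stability conditions for some distributed systems: Buffered random access systems,'' \emph{Adv. Appl. Probab.}, vol. 26, no. 2, 1994.
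\bibitem{Dimitriou} I. Dimitriou and N. Pappas, ``Performance analysis of a cooperative wireless network with adaptive relays,'' arXiv:1710.05748, 2017.
\bibitem{FMM} G. Fayolle, V. A. Malyshev, and M. V. Menshikov, \emph{Topics in the Constructive Theory of Countable Markov Chains}. Cambridge Univ. Press, 1995.
\bibitem{Neuts} M. F. Neuts, \emph{Matrix-Geometric Solutions in Stochastic Models}. Johns Hopkins Univ. Press, 1981.
\bibitem{Eryilmaz} A. Eryilmaz and R. Srikant, ``Asymptotically tight steady-state queue length bounds implied by drift conditions,'' \emph{Queueing Systems}, vol. 72, 2012.
\bibitem{Hajek} B. Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Adv. Appl. Probab.}, vol. 14, no. 3, 1982.
\end{thebibliography}
\end{document}
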